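# Exp-Concavity and the Minimax Rates of Proper Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper learner for linear prediction must output a weight vector from the Euclidean ball with which it competes. With $T$ examples, convex losses allow excess risk of order $1/\sqrt T$, and exp-concave losses allow order $1/T$. The optimal rate as a function of the dimension $d$ and the radius $B$ has remained open even for the standard losses. We characterize it for every convex loss and every $d\ge2$ by a one-dimensional quantity that measures the local failure of exp-concavity. The characterization holds up to universal constants in the rate and a factor of two in the radius, once $T$ exceeds an explicit threshold. The same quantity gives the minimax regret up to a logarithm. For the squared loss the rate is $\min\{1,B/\sqrt T,dB^2/T\}$, so no proper estimator attains the lower bound of Shamir (2015). For the hinge and logistic losses there is a regime with rate $d^{1/4}\sqrt{B/T}$, which closes the gap left by Hazan, Koren and Levy (2014) for $d\geq 2$. We also determine the regret of forecasters that fix averaging weights before seeing the advice of $N$ experts. Over an unbounded horizon it is exactly $(\ln N)/\alpha$, where $\alpha$ is the exp-concavity constant.

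## 1 Introduction

The curvature of a loss function governs how quickly one can learn with it. Which notion of curvature matters depends on what the learner may output. An *improper* learner may predict with any function of the input. Its rates are governed by mixability and related conditions (Vovk, 1998; Haussler et al., 1998; Audibert, 2009; Rakhlin and Sridharan, 2015). A *proper* learner must choose a member of the comparison class before it sees the input, as constrained empirical risk minimization and projected gradient methods do. For proper learners exp-concavity is the usual sufficient condition for fast rates (Hazan et al., 2007; Koren and Levy, 2015; van Erven et al., 2015; Mehta, 2017). It says little when the exp-concavity constant is zero or very small.

This leaves basic questions open for linear predictors of norm at most $B$ in $\mathbb R^d$. For the squared loss with bounded responses, Shamir (2015) proved a lower bound of order $\min\{1,B/\sqrt T,(d+B^2)/T\}$ and conjectured that constrained least squares attains it. Vaškevičius and Zhivotovskiy (2023) refuted the conjecture by showing that this estimator can have excess risk of order $d^{3/2}/T$ when $B\asymp\sqrt d$. Their result leaves open what other proper estimators can achieve.

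For the logistic loss, Hazan et al. (2014) answered a question of McMahan and Streeter (2012) with a lower bound of order $\sqrt{B/T}$ in two dimensions, valid until $T$ is exponential in $B$. The general upper bound is $B/\sqrt T$ (Zinkevich, 2003), so the dependence on $B$ and $d$ was left undetermined. For both losses, improper learners attain $d/T$ up to logarithms (Forster and Warmuth, 2002; Foster et al., 2018).

We treat all convex losses at once. Theorem 2 expresses the minimax excess risk and regret through a single quantity $\Omega$, computed from the graph of the loss. To our knowledge no such characterization was known. It shows that exp-concavity is necessary for the rate $1/T$ (Corollary 3), and it gives the rates for the squared, hinge and logistic losses without logarithmic gaps (Corollary 6).

The same distinction arises in prediction with expert advice. The Weighted Average Algorithm (Kivinen and Warmuth, 1999) fixes its weights before it sees the advice, and its guarantee is weaker than that of the Aggregating Algorithm (Vovk, 1998). Theorem 8 shows that no other rule for fixing the weights does better.

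Section 2 gives the definitions. Section 3 states the results and describes the two constructions behind them, and Section 4 lists what remains open. The general proofs are in Appendix A. The three particular losses are treated in Appendices B and C.

## 2 Preliminaries and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $W_B$ for the centred ball of radius $B$ in $\mathbb R^d$, and $u_+=\max\{u,0\}$. For a convex function $f$ of one variable, $f'_-$ and $f'_+$ are the one-sided derivatives and $\partial f$ is the subdifferential. The letters $c,C$ denote positive universal constants, whose values may change between occurrences. The relation $\asymp$ means equality up to such constants.

### 2.2 Loss Functions

A *loss* is a family $(\ell_y)_{y\in\mathcal Y}$ of real-valued convex functions on a convex prediction space $\mathcal V$. We assume that they are continuous along segments and not all constant. The *exp-concavity constant* $\alpha$ is the largest $\eta\ge0$ for which every $e^{-\eta\ell_y}$ is concave.

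A *piece* $I$ consists of an outcome $y$ and a segment from $a$ to $b$ in $\mathcal V$ such that $f(t)=\ell_y(a+t(b-a))$ satisfies $0<f'_+(0)\le f'_-(1)<\infty$. Its *height* and its *bend* are
$$h(I)=f(1)-f(0),\qquad \tau(I)=\ln\frac{f'_-(1)}{f'_+(0)}.$$
When $\mathcal V\subseteq\mathbb R$, a piece is an interval on which $\ell_y$ is strictly monotone, and $|I|$ denotes its length.

**Lemma 1.**

1. $\alpha=\inf_I\tau(I)/h(I)$.
2. For every integer $M\ge1$, a piece $I$ contains a piece of height $h(I)/M$ and bend at most $\tau(I)/M$.
3. On every piece, $\frac12(f(0)+f(1))-f(\frac12)\le h(I)\tau(I)/4$.

Thus exp-concavity fails on pieces whose bend is small compared with their height.

### 2.3 Proper Linear Prediction

Here $\mathcal V=\mathbb R$, and the functions $\ell_y$ are measurable in $y$ and uniformly bounded on each bounded interval. An example is a pair $(x,y)$ with $x\in\mathbb R^d$ and $\|x\|\le1$. Under a distribution $\mathcal D$ on examples, the risk of $w$ is $L_{\mathcal D}(w)=\mathbb E\,\ell_y(\langle w,x\rangle)$. The *minimax excess risk* is
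$$\mathcal E(T,d,B)=\inf_{\hat w}\sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(\hat w)-\min_{w\in W_B}L_{\mathcal D}(w)\Big),$$
where $\hat w$ ranges over estimators with values in $W_B$ based on $T$ independent examples. It is nondecreasing in $d$ and $B$, because inputs can be padded with zeros or rescaled.

In the online game the learner chooses $w_t\in W_B$. It then sees an arbitrary example $(x_t,y_t)$ and suffers $f_t(w_t)$, where $f_t(w)=\ell_{y_t}(\langle w,x_t\rangle)$. Put $F_t=f_1+\dots+f_t$ and $F^*=\min_{W_B}F_T$. The *minimax regret* $\mathcal R(T,d,B)$ is the minimax value of $\sum_tf_t(w_t)-F^*$. Averaging the iterates shows that $T\mathcal E\le\mathcal R$.

### 2.4 Game of Prediction with Weighted Averages

Here $\mathcal V$ is any convex set, and there are $N\ge2$ experts. In each of $T$ rounds:

- the learner chooses a probability vector $w$ on the experts;
- the experts announce $v_1,\dots,v_N\in\mathcal V$, and an outcome $y$ is revealed;
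- the learner suffers $\ell_y(\sum_iw_iv_i)$, and expert $i$ suffers $\ell_y(v_i)$.

The minimax regret against the best expert is denoted by $\mathcal A(T,N)$.

## 3 Minimax Rates of Proper Prediction

### 3.1 The characterization

Fix $T$, $d$ and $B$. Consider an example with prediction $z$ and slope $g\in\partial\ell_y(z)$. It pushes the weight vector away from the origin if $zg<0$, and pulls it inward if $zg>0$. The largest push and the largest pull are
$$P=\sup(-zg),\qquad Q=\sup\, zg,$$
where both suprema run over $y\in\mathcal Y$, $|z|\le B$ and $g\in\partial\ell_y(z)$. If $P=0$, then $w=0$ is always optimal, so we assume $P>0$.

For a piece $I\subseteq[-B,B]$ with outcome $y$, let $q(I)$ be the supremum of $(zg)_+$ over interior points $z$ of $I$ and $g\in\partial\ell_y(z)$. Define
$$\varepsilon(I)=\sqrt{\frac dT\Big(1+\frac{q(I)}P\Big)},\qquad 
\Omega=d\sup_{\substack{I\subseteq[-B,B]\\ |I|\le B/\sqrt d}}\ \frac{h(I)}{\tau(I)+\min\{\varepsilon(I),1\}}. \tag{1}$$

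The terms have the following meaning. At a risk minimizer the pull cannot exceed the push, so at most about a fraction $P/(P+q(I))$ of the examples can fall on $I$. This amounts to $\varepsilon(I)^{-2}$ examples per coordinate. The length $B/\sqrt d$ is the range available to each coordinate when all coordinates are used.

**Theorem 2.** Let $\Omega$ be given by (1), and let $\Lambda$ be a common Lipschitz constant of the $\ell_y$ on $[-B,B]$. For all $T$, $d$ and $B$,
$$\mathcal E(T,d,B)\le C\,\frac{\Omega}{T},\qquad \mathcal R(T,d,B)\le C\,\Omega\ln\Big(e+\frac{\Lambda BT}{\Omega}\Big).$$
If $d\ge2$ and $T\ge d(1+Q/P)$, then
$$\mathcal E(T,d,2B)\ge c\,\frac{\Omega}{T},\qquad \mathcal R(T,d,2B)\ge c\,\Omega .$$

The constants do not depend on the loss, and no smoothness is assumed. Some logarithm is needed in the regret bound: for the squared loss $\Omega$ stays bounded, while the regret grows like $\ln T$ (Vovk, 2001).

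**Corollary 3.** Let $d\ge2$, and let $\alpha_B$ be the exp-concavity constant on $[-B,B]$. Then
$$\sup_T\,T\mathcal E(T,d,B)\le\frac{Cd}{\alpha_B},\qquad \liminf_{T\to\infty}T\mathcal E(T,d,2B)\ge\frac{cd}{\alpha_B}.$$
In particular, proper estimators attain the rate $O(1/T)$ for every radius if and only if the loss is exp-concave on every bounded interval.

### 3.2 Upper bound

We use continuous exponential weights and predict with the mean, as Hazan et al. (2007) do, with two changes. The prior is a truncated Gaussian of scale $B/\sqrt d$, and the mean is shrunk toward the origin. For a small universal constant $c_0$, put
$$\eta=\frac{c_0d}{\Omega},\qquad\lambda=\frac{20\,\Omega}{TP},$$
$$\pi_t(dw)\propto\exp\Big(-\eta F_t(w)-\frac{d\|w\|^2}{2B^2}\Big)dw\quad\text{on }W_B,\qquad w_t=e^{-\lambda}\int w\,\pi_{t-1}(dw). \tag{2}$$
The online learner plays $w_t$. The estimator is the last iterate $w_T$.

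Under $\pi_t$, each prediction $\langle w,x\rangle$ is log-concave with standard deviation at most $B/\sqrt d$ (Brascamp and Lieb, 1976). The analysis therefore reduces to one dimension.

**Proposition 4.** Let $v$ be a log-concave (possibly constant) random variable in $[-B,B]$, with mean $z$ and standard deviation at most $B/\sqrt d$. Then every $\ell=\ell_y$ satisfies
$$\ell(e^{-\lambda}z)\le-\frac1\eta\ln\mathbb E\,e^{-\eta\ell(v)}+\frac{25\,\Omega}T, \tag{3}$$
$$\frac1\eta\ln\mathbb E\,e^{\eta\ell(v)}\le3\,\mathbb E\,\ell(v)-\ell(z)-\ell(e^{-\lambda}z)+\frac{25\,\Omega}T. \tag{4}$$

Inequality (3) replaces exp-concavity and gives the regret bound. Where exp-concavity fails, either the failure is small or shrinking the prediction recovers it. Inequality (4) removes the logarithm for independent data through a leave-one-out argument. Such arguments were used for other estimators by Forster and Warmuth (2002) and by Koren and Levy (2015).

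### 3.3 Lower bound

**Proposition 5.** Let $d\ge2$, and let $I\subseteq[-B,B]$ be a piece with $|I|\le B/\sqrt d$. For every $\varepsilon$ with $\varepsilon(I)\le\varepsilon\le5$,
$$T\mathcal E(T,d,2B)\ge\frac{d\,h(I)}{2048\,(\tau(I)+\varepsilon)}.$$

The construction uses one coordinate to hold the predictions on $I$ by balancing pull against push. Each of the other coordinates carries a weak signal. Hazan et al. (2014) used an extra coordinate in this way for the logistic loss in the plane. Rare examples with large residuals also drive the construction of Vaškevičius and Zhivotovskiy (2023).

### 3.4 Squared, hinge and logistic losses

**Corollary 6.** Let $d\ge2$, $B\ge4$ and $T\ge1$, and put $\mu=\ln(e+B\sqrt T/d)$. Up to universal constants, the minimax excess risk is as follows.

| Loss | $\mathcal E(T,d,B)$ |
|---|---|
| Squared, $(z-y)^2$ with $y\in[-1,1]$ | $\min\{1,\ B/\sqrt T,\ dB^2/T\}$ |
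| Hinge, $(1-yz)_+$ with $y=\pm1$ | $\min\{1,\ B/\sqrt T,\ d^{1/4}\sqrt{B/T}\}$ |
| Logistic, $\ln(1+e^{-yz})$ with $y=\pm1$, if $\mu\le B/4$ | $\min\{1,\ B/\sqrt{\mu T},\ d^{1/4}\sqrt{B/T}\}$ |

For the squared loss with $B\asymp\sqrt d$ and $T\ge d^3$, every proper estimator has worst-case excess risk of order at least $d^2/T$. The earlier bound of order $d^{3/2}/T$ concerned constrained least squares.

For the logistic loss, the condition on $\mu$ allows $T$ up to order $d^2e^{B/2}/B^2$. In fixed dimension the rate throughout this range is $\min\{1,\sqrt{B/T}\}$. The lower bound of Hazan et al. (2014) therefore has the correct dependence on $B$.

For the two classification losses, the factor $\ln T$ in the regret bound can also be removed.

**Proposition 7.** Suppose that each $\ell_y$ is nonnegative, monotone and $1$-Lipschitz, with $\ell_y(0)\le1$. Then for $B\ge1$,
$$\mathcal R(T,d,B)\le9\,\min\{d,2\ln(1+B)\}^{1/4}\,d^{1/4}\sqrt{BT}.$$

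In fixed dimension $d\ge2$, the minimax regret of proper online logistic regression is therefore of order $\min\{T,\sqrt{BT}\}$ in the range above. The algorithm is Follow the Perturbed Leader (Kalai and Vempala, 2005), analysed through multiplicative stability as in Abernethy et al. (2019). A monotonicity argument replaces the smoothness assumption and the quadratic regularizer used there.

### 3.5 Weighted averages

In the game of Section 2.4 the adversary places the predictions directly, so neither length nor pull restricts the pieces. Define
$$\omega(\varepsilon)=\sup_I\frac{h(I)}{\tau(I)+\varepsilon}.$$

**Theorem 8.** For every loss, every $N\ge2$ and every $T\ge\log_2N$,
$$\frac1{20}\,\omega\Big(\sqrt{\tfrac{\ln N}T}\Big)\ln N\ \le\ \mathcal A(T,N)\ \le\ 4\,\omega\Big(\sqrt{\tfrac{\ln N}T}\Big)\ln N .$$
Moreover, $\lim_{T\to\infty}\mathcal A(T,N)=(\ln N)/\alpha$, which is infinite when $\alpha=0$.

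Both upper bounds are attained by the Weighted Average Algorithm. For the squared loss on $[0,1]$ the limit is $2\ln N$, whereas the Aggregating Algorithm guarantees $\frac12\ln N$. This factor of four is thus unavoidable for a forecaster that fixes its weights in advance.

The factor does depend on the parameterization in which one averages. Kamalaruban et al. (2015) showed that a $\beta$-mixable binary proper scoring rule becomes $\beta$-exp-concave under a suitable link function. With that link, the limit in Theorem 8 is at most the bound $(\ln N)/\beta$ of the Aggregating Algorithm.

## 4 Conclusions

The difficulty of proper prediction is determined by the pieces of the loss that are high and nearly straight. Exp-concavity is the limiting form of this description as the sample size grows. At finite sample sizes one must also account for the length of a piece and for the number of examples that can fall on it.

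Four limitations remain:

- The regret is determined only up to a logarithm for a general loss.
- The general lower bound assumes $T\ge d(1+Q/P)$, although Corollary 6 does not need this.
- The radius is doubled in the lower bound, which matters for the logistic loss once $T$ is exponential in $B$.
- The case $d=1$ is excluded. It behaves differently, as Hazan et al. (2014) showed.

## Appendix A. Proofs

In linear prediction, replacing one function $\ell_y(z)$ by $\ell_y(-z)$ amounts to negating the inputs that carry the outcome $y$. This changes neither the problem nor $P$, $Q$ and $\Omega$. We call this operation *reflection*.

**Proof (Lemma 1).** Along a segment, $e^{-\eta f}$ is concave if and only if $f'e^{-\eta f}$ is nondecreasing. Since $f'$ is nondecreasing, it suffices to check this separately where $f'>0$ and where $f'<0$. In each region it says that $\tau\ge\eta h$ for every piece. This proves part 1.

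For part 2, cut $I$ into $M$ pieces of equal height. Their bends sum to at most $\tau(I)$.

For part 3, let $h_1$ and $h_2$ be the heights over $[0,\frac12]$ and $[\frac12,1]$. Then $h_1\le h_2\le e^\tau h_1$. The quantity to be bounded is $(h_2-h_1)/2\le(h/2)\tanh(\tau/2)\le h\tau/4$. ∎

We next collect facts about log-concave variables. Let $U$ be log-concave with mean $0$, variance $1$ and density $p_U$. By Lovász and Vempala (2007, Section 5),
$$\mathbb P(U\ge0)\ge1/e,\qquad p_U\le1,\qquad p_U(0)\ge1/8,\qquad\mathbb P(|U|>t)\le e^{1-t}.$$
These bounds apply to $-U$ as well. They have three consequences.

**(a)** Each of the events $\{\frac14\le U\le4\}$ and $\{-4\le U\le-\frac14\}$ has probability at least $1/e-1/4-e^{-3}>1/15$.

**(b)** There is a universal $C_1\ge1$ such that $\mathbb E\,e^{tU}\le1+C_1t^2/2$ for $|t|\le1/2$. Any upper bound on $\mathbb E\,U^2e^{|U|/2}$ serves.

**(c)** If $v=z+sU$ lies in $[-B,B]$ and has density $p$, then
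$$\mathbb P(v>u)\le8\,p(u)\min\{s,B-u\}\qquad\text{for }z\le u\le B,$$
and symmetrically to the left of $z$. The first bound holds because the hazard rate $p(u)/\mathbb P(v>u)$ of a log-concave law is nondecreasing and is at least $1/(8s)$ at $z$. For the second, take $u'\ge u$. Unimodality gives $p(u)\ge\min\{p(z),p(u')\}\ge p(u')/8$, and we integrate over $u'$.

**Proof (Proposition 4).** Put $\sigma=B/\sqrt d$ and $\bar\omega=\Omega/d$. Take $c_1=1/660$ and $c_0=c_1/(48C_1)$, so that $\eta=c_0/\bar\omega$. By (1),
$$h(I)\le\bar\omega\big(\tau(I)+\min\{\varepsilon(I),1\}\big)\quad\text{for all pieces }I\subseteq[-B,B]\text{ with }|I|\le\sigma. \tag{5}$$
For $|u|\le B$, the function $t\mapsto\ell(e^{-t}u)$ has derivative at most $P$ for almost every $t\geq0$. Hence
$$\ell(e^{-t}u)-\ell(u)\le\lambda P=20\,\Omega/T\qquad\text{for }0\le t\le\lambda. \tag{6}$$
If $v$ is constant, then (6) gives both claims. Otherwise write $v=z+sU$ with $0<s\le\sigma$, and choose $g\in\partial\ell(z)$. By reflection we may assume $g\ge0$. Put
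$$\gamma=\eta gs,\qquad G(u)=\ell(u)-\ell(z)-g(u-z)\ge0,\qquad J=\mathbb E\,G(v)=\mathbb E\,\ell(v)-\ell(z).$$

*Step 1: a bound on the slopes.* We claim that
$$\ell'_+(u)\min\{\sigma,B-u\}\le4\bar\omega\qquad\text{for }-B\le u<B. \tag{7}$$
Suppose that $\ell'_+(u)>0$. Cut the interval of length $\min\{\sigma,B-u\}$ starting at $u$ into consecutive pieces of height $2\bar\omega$, the last of which may be lower. By (5), each full piece has bend at least $1$. Numbering from $j=0$, the $j$th piece therefore has slope at least $e^j\ell'_+(u)$ and length at most $2\bar\omega e^{-j}/\ell'_+(u)$. Summing the lengths gives (7). The mirror image of (7) holds for negative slopes.

By (a), the interval $[z-s/4,z+s/4]$ lies in $[-B,B]$. So (7) gives $gs\le16\bar\omega$, and $\gamma\le16c_0\le1/4$.

*Step 2: exponential moments.* Let $I=[a,b]=[z-s/8,z+s/8]$, $g_-=\ell'_+(a)$ and $g_+=\ell'_-(b)$. Define
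$$\rho=\min\Big\{1,\frac{\max\{g_+-g,\ g-g_-\}}g\Big\},\qquad \Delta=\frac{C_1\gamma^2-c_1\rho\gamma}\eta,$$
with $\rho=1$ if $g=0$. On one of the two events in (a) we have $\eta G(v)\ge\rho\gamma/8$. It follows that
$$\eta J\ge\rho\gamma/120\ge c_1\rho\gamma. \tag{8}$$
On the same event, $e^{-\gamma U}\ge1/e$ and $1-e^{-\eta G(v)}\ge\rho\gamma/16$. Together with (b), this gives
$$\mathbb E\,e^{-\eta(\ell(v)-\ell(z))}=\mathbb E\,e^{-\gamma U}-\mathbb E\big[e^{-\gamma U}(1-e^{-\eta G(v)})\big]\le1+\eta\Delta. \tag{9}$$

For the opposite sign, put $\varphi=e^{2\eta G}-1$. Let $S(u)=\mathbb P(v>u)$ for $u>z$ and $S(u)=\mathbb P(v<u)$ for $u<z$. Fact (c), inequality (7), its mirror image and the bound $gs\le16\bar\omega$ give
$$|G'(u)|\,S(u)\le160\,\bar\omega\,p(u)\quad\text{for almost every }u.$$
The function $\varphi-2\eta G$ vanishes at $z$ and has derivative $2\eta G'\varphi$. Therefore
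$$\mathbb E\,\varphi(v)-2\eta J=\int2\eta|G'|\,\varphi\,S\,du\le320\,c_0\,\mathbb E\,\varphi(v)\le\tfrac12\mathbb E\,\varphi(v),$$
so $\mathbb E\,\varphi(v)\le4\eta J$. Using (b) and then (8), we obtain
$$\mathbb E\,e^{\eta(\ell(v)-\ell(z))}\le\tfrac12\mathbb E\,e^{2\gamma U}+\tfrac12\mathbb E\,e^{2\eta G(v)}\le1+C_1\gamma^2+2\eta J\le1+\eta(\Delta+3J). \tag{10}$$
In view of (9) and (10), both (3) and (4) follow once we show that
$$\Delta\le\ell(z)-\ell(e^{-\lambda}z)+25\,\Omega/T. \tag{11}$$
If $\Delta\le0$, this follows from (6). Assume from now on that $\Delta>0$.

*Step 3: the loss is nearly straight on $I$.* Since $\Delta>0$, we have $g>0$ and $\rho<C_1\gamma/c_1\le1/3$. Hence $I$ is a piece, and
$$g_+\le2g_-,\qquad\tau(I)\le3\rho,\qquad h:=h(I)\ge gs/6.$$
Thus $\gamma\le6c_0h/\bar\omega$, and so $\tau(I)\le18(C_1/c_1)c_0h/\bar\omega\le h/(2\bar\omega)$. Now (5) gives $h\le2\bar\omega\min\{\varepsilon(I),1\}$. Also $\Delta\le36C_1c_0h^2/\bar\omega\le h^2/(48\bar\omega)$. Writing $q=q(I)$, we conclude that
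$$\Delta\le\frac h{24}\qquad\text{and}\qquad\Delta\le\bar\omega\,\varepsilon(I)^2=\frac\Omega T\Big(1+\frac qP\Big). \tag{12}$$

*Step 4: shrinking.* If $q\le4P$, then (12) and (6) give (11). Suppose that $q>4P$. Then $b>0$ and $q=bg_+$. The definition of $P$ gives $-ag_-\le P$, so $-a\le2P/g_+<b/2$. It follows that $z>b/4$ and $b-a<3b/2$, and hence
$$zg_-\ge q/8,\qquad h\le3q/2.$$
The two bounds in (12) now give $\Delta\le\min\{\lambda,1\}\,q/16$.

If $e^{-\lambda}z\ge a$, then
$$\ell(z)-\ell(e^{-\lambda}z)\ge(1-e^{-\lambda})zg_-\ge\min\{\lambda,1\}\,q/16\ge\Delta.$$
Otherwise $0<e^{-\lambda}z<a<z$. In that case $\ell(z)-\ell(a)\ge h/3\ge\Delta$, while $\ell(e^{-\lambda}z)-\ell(a)\le20\,\Omega/T$ by (6). So (11) holds in both cases. ∎

**Proof (Proposition 5).** By reflection, assume that $\ell_y$ increases on $I$. Write $h,\tau,q$ for $h(I),\tau(I),q(I)$. Lemma 1 with $M=\lfloor16\tau/\varepsilon\rfloor+1$ gives a piece $I'\subseteq I$ whose height and bend satisfy
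$$h'\ge\frac{h\varepsilon}{16\tau+\varepsilon},\qquad\tau'\le\frac\varepsilon{16}.$$
Let $z$ be its midpoint, and let $g\in\partial\ell_y(z)$. Then $0<g|I'|\le e^{\tau'}h'\le\sqrt2\,h'$.

Put $n=d-1$, and denote the coordinate vectors by $e_0,\dots,e_n$. Set
$$r=\frac{3B}2,\qquad\kappa=\frac{|I'|\sqrt n}{2B}\le\frac12,\qquad\zeta=\frac\varepsilon8,\qquad p=\frac d{2T\varepsilon^2}\le\frac P{2(P+q)}.$$

*Balancing.* We choose $y_0$, a point $|z_0|\le B$, a slope $g_0\in\partial\ell_{y_0}(z_0)$ and a probability $p_0\le1-p$ such that
$$p\,zg+p_0\,z_0g_0=0. \tag{13}$$

- If $z>0$, choose them with $-z_0g_0\ge P/2$. Then $p_0\le2pq/P\le q/(P+q)\le1-p$.
- If $z<0$, take $y_0=y$ and $z_0=-z$. Then $g_0\ge g$, so $p_0\le p\le1/2$.
- If $z=0$, take $p_0=0$.

*The distributions.* For $\theta\in\{\pm1\}^n$, an example from $\mathcal D_\theta$ is drawn as follows.

- With probability $p$, draw $j$ uniformly from $\{1,\dots,n\}$ and a sign $\xi$ with mean $-\zeta\theta_j$. Output $((z/r)e_0+\kappa\xi e_j,\ y)$.
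- With probability $p_0$, output $((z_0/r)e_0,\ y_0)$.
- Otherwise output $(0,y)$.

All inputs have norm at most $1$. Write $L_\theta$ for the risk, identify $\theta$ with $\sum_{j\ge1}\theta_je_j$, and let $w^\circ=re_0$.

*The comparator.* The vector $w_\theta=w^\circ+B\theta/\sqrt n$ lies in $W_{2B}$. On an example of the first kind it predicts $z+\xi\theta_j|I'|/2$, which is an endpoint of $I'$. On the other examples it agrees with $w^\circ$. By part 3 of Lemma 1,
$$L_\theta(w_\theta)\le L_\theta(w^\circ)-ph'(\zeta/2-\tau'/4). \tag{14}$$

*The estimator.* The subgradient inequality at $w^\circ$ and (13) give, for every $w$,
$$L_\theta(w)\ge L_\theta(w^\circ)-\frac{p\zeta g\kappa}n\langle\theta,w\rangle.$$
Let $\theta$ be uniform, let $Z$ be the sample, and put $m_j=\mathbb E[\theta_j\mid Z]$. Write $\mathrm I$ for mutual information. Pinsker's inequality and the independence of the $\theta_j$ give
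$$\sum_j\mathbb E\,m_j^2\le2\sum_j\mathrm I(\theta_j;Z)\le2\,\mathrm I(\theta;Z)\le2Tp\zeta^2=\frac{d\zeta^2}{\varepsilon^2}.$$
For the last inequality, compare $\mathcal D_\theta$ with the distribution in which $\xi$ is unbiased. The relative entropy is at most $p\zeta^2$ per example.

Any estimator with values in $W_{2B}$ therefore has $\mathbb E\langle\theta,\hat w\rangle\le2B\zeta\sqrt d/\varepsilon$. Since $d\le2n$,
$$\mathbb E\big[L_\theta(\hat w)-L_\theta(w^\circ)\big]\ge-\frac{p\zeta^2g|I'|}\varepsilon\sqrt{\frac dn}\ge-\frac{2p\zeta^2h'}\varepsilon. \tag{15}$$
By (14) and (15), the average excess risk is at least
$$ph'\Big(\frac\varepsilon{16}-\frac\varepsilon{64}-\frac\varepsilon{32}\Big)=\frac{dh'}{128\,T\varepsilon}\ge\frac{dh}{2048\,T(\tau+\varepsilon)}.\qquad∎$$

**Proof (Theorem 2).** If $T\ge d(1+Q/P)$, then $\varepsilon(I)\le1$ for every piece in $[-B,B]$. The lower bounds follow from Proposition 5 and $T\mathcal E\le\mathcal R$.

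*Regret.* Apply (3) in each round of (2) and sum. This gives
$$\sum_tf_t(w_t)\le-\frac1\eta\ln\int e^{-\eta F_T}d\pi_0+25\,\Omega.$$
Let $w^*$ minimize $F_T$ on $W_B$, and let $\delta=\min\{1,\Omega/(\Lambda BT)\}$. The set $(1-\delta)w^*+\delta W_B$ has $\pi_0$-mass at least $e^{-d/2}\delta^d$, and $F_T\le F^*+2\Omega$ on it. The regret is therefore at most $(\Omega/c_0)(\frac12+\ln\frac1\delta)+27\,\Omega$.

*Excess risk.* Let $\pi=\pi_T$, and let $\bar w$ be its mean. Let $\pi^i$ be the same distribution with the $i$th example omitted, and let $w^i$ be $e^{-\lambda}$ times its mean. By exchangeability, the estimator $w_T$ satisfies
$$T\,\mathbb E\,L_{\mathcal D}(w_T)=\mathbb E\sum_if_i(w^i).$$
We have $\int e^{-\eta f_i}d\pi^i=1/\int e^{\eta f_i}d\pi$. Applying (3) under $\pi^i$ and then (4) under $\pi$ gives
$$f_i(w^i)\le3\int f_i\,d\pi-f_i(\bar w)-f_i(e^{-\lambda}\bar w)+\frac{50\,\Omega}T.$$
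Both $\bar w$ and $e^{-\lambda}\bar w$ lie in $W_B$. Summing over $i$, we get
$$\sum_if_i(w^i)\le F^*+3\Big(\int F_T\,d\pi-F^*\Big)+50\,\Omega. \tag{16}$$

We use the standard fact that a density proportional to $e^{-V}$, with $V$ convex on a convex body in $\mathbb R^d$, satisfies $\mathbb EV\le\min V+d$. To verify it, normalize so that $\min V=V(0)=0$, and set $V=\infty$ outside the body. By convexity,
$$t^d\int e^{-tV(w)}dw=\int e^{-tV(u/t)}du$$
is nondecreasing in $t$. Its logarithmic derivative at $t=1$ is $d-\mathbb EV$.

Applied to $V=\eta F_T+d\|w\|^2/(2B^2)$, this gives $\int F_T\,d\pi-F^*\le3d/(2\eta)=3\Omega/(2c_0)$. Substitute this in (16), take expectations, and use $\mathbb EF^*\le T\min_{W_B}L_{\mathcal D}$. ∎

**Proof (Corollary 3).** When a piece is cut into shorter pieces, the heights add and the bends sum to at most the original bend. The infimum in part 1 of Lemma 1 may therefore be restricted to pieces of length at most $B/\sqrt d$. Hence $\Omega$ increases to $d/\alpha_B$ as $T\to\infty$, and Theorem 2 applies. ∎

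**Proof (Proposition 7).** Put
$$A=\min\{\sqrt d,\sqrt{2\ln(1+B)}\}\ge1,\qquad\delta=(AB\sqrt d/T)^{1/2}.$$
The claim is that $\mathcal R\le9\delta T$. If $\delta>1$, playing $0$ suffices, so assume $\delta\le1$.

Let $\xi\in\mathbb R^d$ have density proportional to $e^{-\nu\|\xi\|}$, where $\nu=\delta\sqrt d/A$. Then $B\,\mathbb E\|\xi\|=Bd/\nu=\delta T$. Let $u_t(\xi)$ minimize $F_t(w)-\langle\xi,w\rangle$ over $W_B$. The minimizer is unique for almost every $\xi$, since a finite convex conjugate is differentiable almost everywhere. The learner plays $w_t=\mathbb E\,u_{t-1}(\xi)$. The be-the-leader inequality (Kalai and Vempala, 2005) gives
$$\sum_t\mathbb E\,f_t(u_t(\xi))\le F^*+2\delta T. \tag{17}$$

Fix $t$, and write $x=x_t$ and $\ell=\ell_{y_t}$. By reflection, assume that $\ell$ is nondecreasing. Let $u=u_t(\xi)$ and $u'=u_{t-1}(\xi-x)$. The objective defining $u'$ equals the objective defining $u$ plus $\langle w,x\rangle-\ell(\langle w,x\rangle)$, which is nondecreasing in $\langle w,x\rangle$. If $\langle u,x\rangle<\langle u',x\rangle$, then $u$ would also minimize the objective defining $u'$, contrary to uniqueness. Hence $f_t(u)\ge f_t(u')$ almost surely.

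Put $m(s)=\mathbb E\,f_t(u_{t-1}(\xi-sx))$ and $\psi=\sqrt d\,\langle\xi/\|\xi\|,x\rangle$. Differentiating the shifted density gives
$$-m'(s)=\frac\nu{\sqrt d}\,\mathbb E\big[\psi\,f_t(u_{t-1}(\xi-sx))\big].$$
We have $\psi\le\sqrt d$, and $\mathbb P(\psi>r)\le e^{-r^2/2}$ for $r\ge0$ (Ball, 1997, Lemma 2.2). Thus $\mathbb E(\psi-A)_+\le1/(1+B)$. Since $0\le f_t\le1+B$ on $W_B$,
$$-m'(s)\le\frac\nu{\sqrt d}\,(Am(s)+1)\le\delta\,(m(s)+1).$$
By convexity and the preceding paragraph,
$$f_t(w_t)+1\le m(0)+1\le e^\delta(m(1)+1)\le e^\delta\big(\mathbb E\,f_t(u_t(\xi))+1\big).$$
Sum over $t$, and use (17) and $F^*\le T$. The regret is at most $2(e^\delta-1)T+2e^\delta\delta T\le9\delta T$. ∎

**Proof (Theorem 8).** Put $\varepsilon=\sqrt{(\ln N)/T}\le1$.

*Upper bound.* Assume $\omega(\varepsilon)<\infty$, and let $\eta=1/(2\omega(\varepsilon))$. Every piece with $\eta h\ge\varepsilon$ then satisfies
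$$\tau\ge2\eta h-\varepsilon\ge\eta h. \tag{18}$$
Let $f$ be the loss along a segment, parameterized by $[0,1]$ and shifted so that $f(0)=0$. Suppose that $g=f'_+(0)$ is finite. We claim that
$$\Phi(s):=e^{-\eta f(s)}-1+\eta gs\le\varepsilon^2\qquad\text{for }0\le s\le1.$$
Up to the first point at which $\eta|f|=\varepsilon$, this follows from $f(s)\ge gs$ and from $e^{-u}\le1-u+u^2$ for $|u|\le1$. Beyond that point, $\Phi'=\eta(g-f'e^{-\eta f})$ is nonpositive almost everywhere:

- If $g>0$, then (18) gives $f'(s)\ge ge^{\eta f(s)}$.
- If $g\le0\le f'(s)$, the sign is immediate.
- If $f'(s)<0$, then (18) for the piece from $s$ back to $0$ gives $|f'(s)|e^{-\eta f(s)}\le|g|$.

This proves the claim.

Use weights $w_i$ proportional to $e^{-\eta L_i}$, where $L_i$ is the cumulative loss of expert $i$. The average $z=\sum_iw_iv_i$ lies in the relative interior of the convex hull of the advice. The directional derivatives $g_i$ of $\ell_y$ at $z$ in the directions $v_i-z$ are therefore finite, and $\sum_iw_ig_i\ge0$. The claim gives
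$$\sum_iw_ie^{-\eta(\ell_y(v_i)-\ell_y(z))}\le1+\varepsilon^2.$$
Let $R_i$ be the regret to expert $i$. The potential $\Psi=\sum_ie^{\eta R_i}$ starts at $N$ and ends at most at $Ne^{T\varepsilon^2}=N^2$. The regret is thus at most $(2\ln N)/\eta=4\omega(\varepsilon)\ln N$.

*Lower bound.* Let $m=\lfloor\log_2N\rfloor$ and $k=\lfloor T/m\rfloor\ge1$. Given a piece with height $h$ and bend $\tau$, Lemma 1 provides a piece with $h'\ge h/(\tau\sqrt k+1)$ and $\tau'\le1/\sqrt k$. Let $f$ be the loss along it.

Label the experts by the $2^m$ binary strings, with repetitions if necessary. Play $m$ phases of $k$ rounds, and let all experts agree in any remaining rounds. In phase $j$, split the experts by their $j$th bit. In each round, a fair coin decides which group predicts which endpoint of the piece.

By convexity, the learner's expected loss per round is at least $f(\frac12)$. The better group loses $\frac k2(f(0)+f(1))-\frac{h'}2|S|$ during the phase, where $S$ is a sum of $k$ random signs. Khintchine's inequality gives $\mathbb E|S|\ge\sqrt{k/2}$. Some expert belongs to the better group in every phase, so the expected regret is at least
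$$m\Big(\frac{h'\sqrt k}{2\sqrt2}-\frac{kh'\tau'}4\Big)\ge\frac{mh}{10\,(\tau+k^{-1/2})}.$$
Since $m\ge(\ln N)/\ln3$ and $k^{-1/2}\le\sqrt{2m/T}\le1.7\,\varepsilon$, the stated bound follows.

*The limit.* The bound $\mathcal A\le(\ln N)/\alpha$ is due to Kivinen and Warmuth (1999). With $\eta=\alpha$, Jensen's inequality shows that $\Psi$ never increases.

For the converse, fix $\eta>\alpha$ and a piece with $\tau<\eta h$. Along this piece, $f$ has a second-order expansion almost everywhere, and
$$\int f''/f'\le\tau<\eta\int f'.$$
Hence $f''(s_0)<\eta f'(s_0)^2$ at some interior point $s_0$ with such an expansion. There are therefore $\kappa,\delta>0$ such that
$$e^{-\eta(f(s_0+u)-f(s_0))}\ge1-\eta f'(s_0)u+\kappa u^2\qquad\text{for }|u|\le\delta.$$

Fix $\zeta\in(0,1)$. In each round, let $\pi_i=e^{\eta R_i}/\Psi$, and let $j$ maximize $\pi_j$. As long as $\pi_j<1-\zeta$, let expert $i$ predict the point with parameter $s_0+u_i$, where
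$$u_i=\pm\delta(\mathbf 1\{i=j\}-\pi_j).$$
Choose the common sign so that $\sum_iw_iu_i\ge0$. The learner then loses at least $f(s_0)$. Since $\sum_i\pi_iu_i=0$, the potential is multiplied by at least
$$1+\kappa\delta^2\pi_j(1-\pi_j)\ge1+\kappa\delta^2\zeta/N.$$
Within a number of rounds that does not depend on the learner, either $\pi_j\ge1-\zeta$ or $\Psi\ge N^2$. In both cases $\max_ie^{\eta R_i}\ge(1-\zeta)N$. From then on, let all experts agree. Thus $\mathcal A(T,N)\ge\ln((1-\zeta)N)/\eta$ for all large $T$. Finally, let $\zeta\downarrow0$ and $\eta\downarrow\alpha$. ∎

## Appendix B. Squared Loss

We prove the first row of Corollary 6.

*Upper bound.* On $[-B,B]$ the loss is $1/(2(B+1)^2)$-exp-concave, so Corollary 3 gives $\mathcal E\le CdB^2/T$. The zero vector has risk at most $1$, so $\mathcal E\le1$. For nonnegative convex losses with $2$-Lipschitz gradient and optimal risk at most $1$, Srebro et al. (2010) show that averaged projected gradient descent has excess risk at most $C(B^2/T+B/\sqrt T)$. Together these give the upper bound.

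*Lower bound.* Put
$$B_0=\min\{B/2,\sqrt T\}\ge1,\qquad k=\min\{d,\lfloor5T/B_0^2\rfloor\}\ge2.$$
We apply Proposition 5 in dimension $k$ with radius $B_0$. The choice $y=1$, $z=1/2$ shows that $P\ge1/2$. For $y=0$, the piece $I=[B_0-B_0/(2\sqrt k),\,B_0]$ has
$$h\ge\frac{B_0^2}{2\sqrt k},\qquad\tau\le\frac1{\sqrt k},\qquad q=2B_0^2.$$
We may therefore take $\varepsilon=B_0\sqrt{5k/T}\le5$. By monotonicity in the dimension and the radius,
$$T\mathcal E(T,d,B)\ge c\min\{kB_0^2,\ B_0\sqrt T\}.$$
If $k<d$, then $kB_0^2\ge4T\ge B_0\sqrt T$. So $k$ may be replaced by $d$ in the minimum, and we obtain $T\mathcal E\ge c\min\{T,B\sqrt T,dB^2\}$. ∎

## Appendix C. Hinge and Logistic Losses

We prove the remaining rows of Corollary 6. By reflection it suffices to consider $\ell(z)=(1+z)_+$ and $\ell(z)=\ln(1+e^z)$. Put $\sigma=B/\sqrt d$.

*Upper bound for both losses.* The zero vector gives $\mathcal E\le1$, and averaged projected gradient descent gives $\mathcal E\le CB/\sqrt T$ (Zinkevich, 2003).

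Both losses are nonnegative and $1$-Lipschitz, with $\ell(0)\le1$. By convexity, $-zg\le\ell(0)-\ell(z)\le1$, so $P\le1$. A piece $[a,b]$ in (1) has $h\le\sigma$, and also
$$h\le\ell(b)\le\ell(0)+b\,\ell'_-(b)\le1+q.$$
Hence $h/\varepsilon(I)\le\sqrt{\sigma T/d}$, and
$$\Omega\le\max\{B\sqrt d,\ d^{1/4}\sqrt{BT}\}.$$
If $T\ge B\sqrt d$, the second term is the larger one. Otherwise $1\le d^{1/4}\sqrt{B/T}$. In both cases $\mathcal E\le Cd^{1/4}\sqrt{B/T}$.

*The additional term for the logistic loss.* Put $X=B\sqrt T/d$, so that $\mu=\ln(e+X)$. Since $\ell''/(\ell')^2=e^{-z}$, a piece with right endpoint $b$ has $\tau\ge e^{-b}h$. It also has $q\ge b_+/2$. Therefore
$$\frac h{\tau+\varepsilon(I)}\le\min\Big\{e^b,\ \frac X{\sqrt{1+b_+/2}}\Big\}\le\frac{CX}{\sqrt\mu}.$$
The last step is immediate for $X\le e$. For $X>e$ it follows by splitting at $b=\frac12\ln X$. Pieces with $\varepsilon(I)>1$ contribute at most $\sigma$ to the supremum in (1), so
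$$\Omega\le\max\{B\sqrt d,\ CB\sqrt{T/\mu}\}.$$
If $T\ge d\mu$, this gives $\mathcal E\le CB/\sqrt{\mu T}$.

If $T<d\mu$, then $\mu\le\ln(e+\sigma\sqrt\mu)\le1+\sigma+\mu/2$, so $\mu\le4\max\{1,\sigma\}$. In that case
$$\frac B{\sqrt{\mu T}}\ge\frac12\min\Big\{\frac B{\sqrt T},\ d^{1/4}\sqrt{\frac BT}\Big\},$$
and the bounds already proved suffice.

*Lower bound.* Put $m=1$ for the hinge loss and $m=\min\{\mu,T\}$ for the logistic loss. In both cases $1\le m\le\min\{T,B/4\}$. Let
$$k=\min\{d,\lceil2T/m\rceil\}\ge2,\qquad s=\min\Big\{\frac B{4\sqrt k},\frac Tk\Big\}.$$
We apply Proposition 5 in dimension $k$ with radius $B/2$ to the piece $I=[m,m+s]$. Taking $z=-1$ shows that $P\ge1/4$. Also $h\ge s/2$ and $q\le m+s$. Since $km\le3T$ and $ks\le T$, we may take
$$\varepsilon=\sqrt{5k(m+s)/T}\le\sqrt{20}.$$

We check that $\tau\le\varepsilon$. For the hinge loss, $\tau=0$. For the logistic loss, $\tau\le e^{-m}\min\{s,1\}$. If $km\ge2T$, then $\varepsilon>1\ge\tau$. Otherwise $k=d$ and $m=\mu$, so $\tau\le s/X\le\sqrt{d/T}\le\varepsilon$.

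Proposition 5 now gives
$$T\mathcal E(T,d,B)\ge c\,s\sqrt{\frac{kT}{m+s}}.$$
There are three cases.

- If $s=T/k$, then $m+s\le4T/k$, and the right side is at least $cT$.
- If $s=B/(4\sqrt k)\le m$, the right side is at least $cB\sqrt{T/m}$.
- If $s=B/(4\sqrt k)>m$, then $km<T$, so $k=d$. The right side is at least $c\,d^{1/4}\sqrt{BT}$.

Since $m=1$ for the hinge loss and $m\le\mu$ for the logistic loss, both lower bounds follow. ∎
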